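# NEARLY ORTHOGONAL VECTORS AND THE THETA FUNCTION OF GRAPHS WITH SMALL STABILITY NUMBER

Claude

*Autonomous unpublished manuscript*

Let $M(n,k)$ be the largest value of $\vartheta(G)$ over graphs with $n$ vertices and stability number at most $k$. Let $m(d,k)$ be the largest number of nonzero vectors in $\mathbb R^d$ among any $k+1$ of which two are orthogonal. For fixed $k$ and large $n,d$ we prove $M(n,k)\ge n^{1-O(\sqrt{(\log k)/k})}$ and $m(d,k)\ge d^{\Omega(\sqrt{k/\log k})}$. Earlier constructions had $\log k$ or less in place of $\sqrt{k/\log k}$. The known upper bounds have $k$, and this gap remains. For growing $k$ we obtain matching bounds: for each fixed $\varepsilon>0$, $\log m(d,k)=\Theta(\sqrt{d\log k})$ if $d^{1+\varepsilon}\le k\le \exp(d^{1/8})$, and $M(n,k)=\Theta(n\log k/\log n)$ if $(\log n)^{2+\varepsilon}\le k\le\exp((\log n)^{1/5})$.

## 1. Introduction and notation

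The algorithms of Grötschel, Lovász and Schrijver [14] for perfect graphs rest on the equation $\alpha(G)=\vartheta(G)$. For general graphs those authors noted, citing an example of Konyagin, that no function of $\alpha$ bounds $\vartheta$. They asked whether some other polynomially computable parameter lies between $\alpha$ and $f(\alpha)$. This question now has conditional negative answers: $f$ cannot be a polynomial unless FPT = W[1] [7], and cannot be computable unless $k$-cliques can be detected in time $n^{o(k)}$ [20].

We study the unconditional, quantitative side of their remark: how large can $\vartheta$ be when $\alpha$ is small? Put

$$M(n,k):=\max\{\vartheta(G)\mid |V(G)|=n,\ \alpha(G)\le k\}.$$

Work begun by Konyagin [19] and completed by Alon [1] gives $M(n,2)=\Theta(n^{1/3})$. For fixed $k$, Alon and Kahale [2] proved $M(n,k)=O(n^{1-2/(k+1)})$. The best lower bound we know of is $n^{1-O(1/\log k)}$, from the construction of Feige [9]; see also [2].

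A question of Erdős is closely related. Let $m(d,k)$ be the largest size of a set of nonzero vectors in $\mathbb R^d$ in which any $k+1$ vectors include an orthogonal pair. Rosenfeld [23] proved $m(d,2)=2d$. Alon and Szegedy [3] proved $m(d,k)\ge d^{\Omega(\log k/\log\log k)}$ for large $k$ and $d\ge k$, disproving a conjecture of Füredi and Stanley [13]. Ramsey's theorem gives $m(d,k)<\binom{d+k}{k}$. Over a fixed finite field the exponent $k$ is nearly attained [15], but the real case has remained far from this.

**(1.1) Theorem.** *There are constants $c,C>0$ such that for all $k\ge2$, $n\ge1$ and $d\ge(k+1)^{17}$,*

$$M(n,k)\ge (k+1)^{-17}\,n^{1-C\sqrt{(\log k)/k}},\qquad m(d,k)\ge d^{\,c\sqrt{k/\log k}}.$$

Thus, for large $n$, the least stability number that permits $\vartheta\ge n^{1-\varepsilon}$ is polynomial in $1/\varepsilon$. The previous upper estimate was exponential.

When $k$ grows we can find the true order. The bounds quoted above place $\log m(d,d)$ only between $(\log d)^2/\log\log d$ and $d$, up to constants. It is in fact $d^{1/2+o(1)}$.

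**(1.2) Theorem.** *There are constants $c,C>0$ such that for all large $d$ and $d\le k\le\exp(d^{1/8})$,*

$$c\sqrt{d\log(2k/d)}\le\log m(d,k)\le C\sqrt{d\log k}.$$

**(1.3) Theorem.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that for all large $n$ and $(\log n)^{2+\varepsilon}\le k\le\exp((\log n)^{1/5})$,*

$$c_\varepsilon\frac{n\log k}{\log n}\le M(n,k)\le 16\,\frac{n\log(2k)}{\log n}.$$

The upper bound in (1.3) is essentially contained in [2] and [16]; our contribution there is the lower bound.

Section 2 reduces the lower bounds to a probability estimate. Section 3 proves Theorem (1.1) by an elementary argument. Section 4 contains the main tool for the other two theorems, a local estimate for inner products between two subsets of the cube. Sections 5 and 6 give the resulting lower bounds and the upper bounds. Section 7 extends Theorem (1.1) to the relaxations of Lovász and Schrijver.

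Graphs are finite and simple, and logarithms are natural. We write $|v|$ for the euclidean norm. Constants hidden in $O(\cdot)$ in the proofs are absolute. We use two formulas of Lovász [21]:

$$\vartheta(G)=\max\Big\{\sum_{i,j}b_{ij}\ \Big|\ B\text{ positive semidefinite},\ \operatorname{tr}B=1,\ b_{ij}=0\text{ for }ij\in E(G)\Big\},\tag{1.4}$$

$$\vartheta(G)=\max\Big\{\sum_i\langle h,v_i\rangle^2\ \Big|\ |h|=|v_i|=1,\ \langle v_i,v_j\rangle=0\text{ for }ij\in E(G)\Big\}.\tag{1.5}$$

The *orthogonality graph* of a sequence of nonzero vectors joins two indices when their vectors are orthogonal. Repeated vectors can be made distinct by scaling. Hence $m(d,k)$ is the largest order of an orthogonality graph in $\mathbb R^d$ with $\alpha\le k$.

## 2. Orthogonality graphs and random sampling

The facts in this section are known. The first is essentially in [21]. Sampling from graph products goes back to Berman and Schnitger [4], and was applied to our two problems in [9] and [3].

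**(2.1) Lemma.** *Let $G$ have $n$ vertices, and let $v_1,\dots,v_n\in\mathbb R^d$ be unit vectors.*

(a) *If $\langle v_i,v_j\rangle=0$ on all edges, then $\vartheta(G)\ge n/d$.*

(b) *If $\langle v_i,v_j\rangle=-a$ on all edges, where $0<a\le1$, then $\vartheta(G)\ge an/2$.*

**Proof.** Use (1.4). For (a) take $b_{ij}=\langle v_i,v_j\rangle^2/n$. The matrix $T=\sum_i v_iv_i^{\mathsf T}$ has trace $n$, so $\sum b_{ij}=\operatorname{tr}(T^2)/n\ge n/d$. For (b) take $b_{ij}=(\langle v_i,v_j\rangle+a)/((1+a)n)$. □

For a graph $H$, let $\psi_r(H)$ be the probability that $r$ vertices, chosen independently and uniformly, span no edge.

**(2.2) Lemma.** *If $r\ge2$ and $\psi_r(H)\le n^{-r}$, there is a sequence of $n$ vertices of $H$ in which any $r$ terms span an edge.*

**Proof.** In a random sequence, the expected number of $r$-sets of indices that span no edge is at most $\binom nr n^{-r}<1$. □

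Suppose that $H$ is the orthogonality graph of a family in $\mathbb R^D$. Let $H_j$ be the orthogonality graph of all $j$-fold tensor products of its members, which lie in $\mathbb R^{D^j}$. Two such products are nonorthogonal exactly when they are nonorthogonal in every factor. Therefore

$$\psi_r(H_j)=\psi_r(H)^j.\tag{2.3}$$

## 3. Words with a prescribed number of agreements

We take words over a very large alphabet, of such a length that two random words agree in $\sigma^2$ positions on average. Two words are joined if they agree in exactly $\sigma^2$ positions. Because the alphabet is large, the agreements of different pairs are almost independent.

**(3.1) Proposition.** *There is $c_0>0$ with the following property. For every large $r$ and $\sigma=\lfloor c_0\sqrt{r/\log r}\rfloor$, there is an orthogonality graph $H$ in dimension $r^{17}$ with $\psi_r(H)\le r^{-\sigma r/2}$.*

**Proof.** By Stirling's formula there is $c_1\in(0,1]$ such that, for all large integers $\sigma$, a Poisson variable with mean in $[\sigma^2-1,\sigma^2]$ takes each integer value in $[\sigma^2-4\sigma,\sigma^2]$ with probability at least $c_1/\sigma$. Put

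$$c_0:=\sqrt{c_1/8},\qquad Q:=r^8,\qquad N:=\sigma^2Q.$$

To a word $x\in\{1,\dots,Q\}^N$ assign the nonzero vector $v_x\in\mathbb R^{NQ}$ whose coordinate $(i,a)$ is $1-1/Q$ if $x_i=a$, and $-1/Q$ otherwise. Then $NQ\le r^{17}$ and

$$\langle v_x,v_y\rangle=|\{i\mid x_i=y_i\}|-\sigma^2.\tag{3.2}$$

Let $H$ be the orthogonality graph of these vectors, and choose $r$ independent random words.

The *defect* of a position is $r$ minus the number of different letters that occur there. At a position of defect 0 no pair of words agrees, and at a position of defect 1 exactly one pair agrees. Call a position *crowded* if its defect is at least 2. Let $\Delta$ be the sum of the defects of the crowded positions.

Defect $\delta$ means that $\delta$ of the words repeat the letter of an earlier word. This has probability at most $\binom r\delta(r/Q)^\delta\le(r^2/Q)^\delta$. The positions are independent, so

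$$\mathbb E\,r^{\Delta}\le\Big(1+\sum_{\delta\ge2}(r^3/Q)^\delta\Big)^N\le\exp(2Nr^6/Q^2)=\exp(2\sigma^2/r^2)\le2.$$

Markov's inequality gives

$$\mathbb P(\Delta\ge\sigma r)\le2r^{-\sigma r}.\tag{3.3}$$

Now condition on the set of crowded positions and on all letters at these positions, and assume $\Delta<\sigma r$. For a pair $e$ of words, let $h_e$ be its number of agreements at crowded positions. At a position of defect $\delta$ at most $r\delta/2$ pairs agree. Hence $\sum_eh_e\le\sigma r^2/2$, the average of $h_e$ is at most $2\sigma$, and at least half of the pairs have $h_e\le4\sigma$.

There remain $N'$ positions, where $N-\sigma r\le N'\le N$. They are independent, each conditioned on not being crowded. At such a position, the ratio of the probability that a given pair agrees to the probability that no pair agrees is $1/(Q-r+1)$. So a given pair agrees with probability

$$p=\Big(Q-r+1+\binom r2\Big)^{-1}.$$

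Since $Q\le1/p\le Q+r^2$, we have $\sigma^2-1\le N'p\le\sigma^2$.

Let $n_e$ count the remaining positions at which $e$ agrees, and let $n_0$ count those at which no pair agrees. These counts are multinomial. They are therefore distributed as independent Poisson variables with the same means, conditioned on having sum $N'$. The conditioning event has probability at least $1/(3\sqrt{N'})\ge1/(3r^5)$.

By (3.2), the pair $e$ is orthogonal exactly when $n_e=\sigma^2-h_e$. For the Poisson variables these events are independent, and each pair with $h_e\le4\sigma$ has probability at least $c_1/\sigma$. Thus the conditional probability that no pair is orthogonal is at most

$$3r^5(1-c_1/\sigma)^{r(r-1)/4}\le3r^5\exp\Big(-\frac{c_1r^2}{8\sigma}\Big)\le3r^5\,r^{-\sigma r},$$

where the last step uses $\sigma^2\le c_1r/(8\log r)$. Together with (3.3), this gives $\psi_r(H)\le(2+3r^5)r^{-\sigma r}\le r^{-\sigma r/2}$. □

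**Proof of Theorem (1.1).** The trivial bounds $M(n,k)\ge1$ and $m(d,k)\ge d$ cover bounded $k$ after adjusting the constants. So let $r=k+1$ be large. By (2.2), (2.3) and (3.1), for every $j\ge1$ and $n\le r^{\sigma j/2}$ there is an orthogonality graph in dimension $r^{17j}$ with $n$ vertices and $\alpha\le k$.

Given $d\ge r^{17}$, take $j=\lfloor\log d/(17\log r)\rfloor\ge\log d/(34\log r)$. This yields $m(d,k)\ge\lfloor d^{\sigma/68}\rfloor$.

Given $n\ge2$, take $j=\lceil2\log n/(\sigma\log r)\rceil$. The dimension is then at most

$$r^{17}n^{34/\sigma},\tag{3.4}$$

and Lemma (2.1)(a) gives the bound on $M(n,k)$. □

## 4. Inner products between two subsets of the cube

The large alphabet of Section 3 uses too many dimensions for Theorem (1.2), so we pass to $\{-1,1\}^d$. The *density* of a subset $A$ is $2^{-d}|A|$. Let $4\mid d$, and let $E_d$ consist of the vectors with an even number of negative entries. All inner products within $E_d$ are divisible by 4.

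**(4.1) Theorem.** *Let $d$ be a sufficiently large multiple of 4, let $1\le s\le d^{1/15}$, and put $L=s\sqrt d$. Suppose that $X,Y\subseteq E_d$ have density at least $e^{-L}$. If $4\mid w$ and $|w|\le L$, then independent uniform $x\in X$ and $y\in Y$ satisfy*

$$\mathbb P(\langle x,y\rangle=w)\ge e^{-34s^2}/\sqrt d.$$

Frankl and Rödl [12] proved counting results of this kind for much smaller densities, with a loss exponential in $d$. We need a loss of only $e^{O(s^2)}$. Klartag and Regev [17] used hypercontractivity to count orthogonal pairs on the sphere. On the cube that tool alone reaches densities $e^{-c\sqrt d}$. To go further we split $X$ into pieces that are concentrated about their centers, in the spirit of Eldan's decompositions [8]. We then use the principle, due to Sudakov [24], that most projections of such a piece are nearly Gaussian.

For nonempty $A$ let $e^{-D(A)}$ be its density, $\mu(A)$ its center of gravity, and $\hat A(S)=\mathbb E_{x\in A}\prod_{i\in S}x_i$. Bonami's hypercontractive inequality [5], applied to the indicator of $A$, gives

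$$\sum_S\rho^{|S|}\hat A(S)^2\le e^{2\rho D(A)}\qquad(0\le\rho\le1).\tag{4.2}$$

Letting $\rho$ tend to 0 we get

$$|\mu(A)|^2\le2D(A).\tag{4.3}$$

For a complex function $F$ on the cube put $|\nabla F|(y)^2=\sum_i|F(y^{(i)})-F(y)|^2$, where $y^{(i)}$ is $y$ with its $i$-th sign reversed. Theorem 2 of [6], applied to the real and imaginary parts, gives

$$\|F-\mathbb EF\|_q=O(\sqrt q)\,\big\||\nabla F|\big\|_q\qquad(q\ge2).\tag{4.4}$$

Here the expectation and the norms refer to the uniform measure on the whole cube.

**(4.5) Lemma.** *Every nonempty set $X'$ in the cube contains a set $A$ with $D(A)\le2D(X')$ such that, for every unit vector $a$ and every $\lambda\ge0$,*

$$\mathbb P_{x\in A}\big(\langle x-\mu(A),a\rangle\ge\lambda\big)\le e^{1-\lambda^2/4}.\tag{4.6}$$

**Proof.** Choose a nonempty $A\subseteq X'$ that maximizes $|\mu(A)|^2/4-D(A)$. The maximum is at least $-D(X')$, and by (4.3) it is at most $-D(A)/2$. So $D(A)\le2D(X')$.

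Write $\mu=\mu(A)$. Let $S\subset A$ have relative size $p\in(0,1)$. By maximality,

$$|\mu(S)|^2\le|\mu|^2+4\log\frac1p,\qquad|\mu(A\setminus S)|^2\le|\mu|^2+4\log\frac1{1-p}.$$

Average these with weights $p$ and $1-p$. Since $\mu=p\mu(S)+(1-p)\mu(A\setminus S)$, we obtain

$$p\,|\mu(S)-\mu|^2\le4p\log\frac1p+4(1-p)\log\frac1{1-p}\le4p\log\frac ep.$$

Thus $|\mu(S)-\mu|^2\le4\log(e/p)$, which also holds for $S=A$. If the event in (4.6) is nonempty, take it as $S$. Then $|\mu(S)-\mu|\ge\lambda$, and (4.6) follows. □

**Proof of Theorem (4.1).**

*Reduction to a pair of pieces.* Apply Lemma (4.5) repeatedly, removing the set found, until at least half of $X$ has been removed. Each piece $A$ satisfies (4.6) and $D(A)\le4L$. Fix one piece and put $\mu=\mu(A)$. Then $|\mu|^2\le8L$ by (4.3).

By Hoeffding's inequality, the vectors $y$ with $|\langle\mu,y\rangle|>6L$ have density at most $2e^{-9L/4}$. Discard them from $Y$. Partition the rest according to the integer $b=\lfloor\langle\mu,y\rangle\rfloor$, and discard the classes of density below $e^{-2L}$. There are at most $14L$ classes, so at least half of $Y$ survives. Each surviving class $B$ has $D(B)\le2L$ and $|b|\le7L$.

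Since $e^{-2s^2}\le1/4$, it suffices to prove, for independent uniform $x\in A$ and $y\in B$, that

$$\mathbb P(\langle x,y\rangle=w)\ge e^{-32s^2}/\sqrt d.\tag{4.7}$$

Put $\tau=(w-b)/d$, so that $|\tau|\le8s/\sqrt d$, and write $\zeta=\tau+i\theta$. As $\langle x,y\rangle-w$ is divisible by 4,

$$\mathbb P(\langle x,y\rangle=w)=\frac2\pi\int_{-\pi/4}^{\pi/4}I(\theta)\,d\theta,\qquad I(\theta):=\mathbb E\,e^{\zeta(\langle x,y\rangle-w)}.\tag{4.8}$$

We split the integral at $|\theta|=T:=100s/\sqrt d$.

*Large frequencies.* Expanding $\prod_i(\cosh\zeta+x_iy_i\sinh\zeta)$ gives

$$I(\theta)=e^{-\zeta w}(\cosh\zeta)^d\sum_S(\tanh\zeta)^{|S|}\hat A(S)\hat B(S).$$

We have $|\cosh\zeta|^2=\sinh^2\tau+\cos^2\theta$ and $|\sinh\zeta|^2=\sinh^2\tau+\sin^2\theta$. For $|\theta|\le\pi/4$ and large $d$, these imply

$$|\cosh\zeta|^d\le e^{d\tau^2-d\theta^2/4},\qquad|\tanh\zeta|\le\min\{1,2|\zeta|\}.$$

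By the Cauchy–Schwarz inequality and (4.2), the sum over $S$ has modulus at most $e^{12|\zeta|L}$. For $|\theta|\ge T$ we have $12|\theta|L\le d\theta^2/8$, and hence

$$|I(\theta)|\le\exp\big(13|\tau|L+d\tau^2+12|\theta|L-d\theta^2/4\big)\le\exp\big(168s^2-d\theta^2/8\big).$$

Since $dT^2/8=1250s^2$, it follows that

$$\int_{T\le|\theta|\le\pi/4}|I(\theta)|\,d\theta\le e^{-1000s^2}/\sqrt d.\tag{4.9}$$

*Small frequencies.* Let $|\theta|\le T$, so that $|\zeta|=O(s/\sqrt d)$. Put $z=x-\mu$. For every $y$ in the cube define

$$F_\zeta(y):=\mathbb E_{x\in A}\,e^{\zeta\langle z,y\rangle},\qquad Z(y):=F_\tau(y).$$

Then $|F_\zeta|\le Z$, and $Z\ge1$ by Jensen's inequality. We shall show that $F_\zeta$ is almost constant in $y$.

For a real unit vector $a$ and $\Lambda>0$,

$$\mathbb E_x\big[|\langle z,a\rangle|e^{\tau\langle z,y\rangle}\big]\le\Lambda Z(y)+\Big(\mathbb E_x\big[\langle z,a\rangle^2\,\mathbf 1_{|\langle z,a\rangle|>\Lambda}\big]\Big)^{1/2}\Big(\mathbb E_x\,e^{2\tau\langle z,y\rangle}\Big)^{1/2}.$$

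By (4.6), the first square root is $O(e^{-\Lambda^2/16})$. The second is $e^{O(s^2)}$, because $|2\tau y|\le16s$. A suitable $\Lambda=O(s)$ makes their product at most 1. Treating real and imaginary parts separately, we conclude that

$$\big|\mathbb E_x\big[z\,e^{\zeta\langle z,y\rangle}\big]\big|=O(s)\,Z(y).$$

Since $|z_i|\le2$,

$$F_\zeta(y^{(i)})-F_\zeta(y)=-2\zeta y_i\,\mathbb E_x\big[z_ie^{\zeta\langle z,y\rangle}\big]+O(|\zeta|^2)Z(y).$$

Consequently $|\nabla F_\zeta|=O(s|\zeta|+\sqrt d\,|\zeta|^2)Z=O(s^2/\sqrt d)Z$ everywhere. Put

$$\eta:=s^2\sqrt{L/d}=s^{5/2}d^{-1/4},$$

and note that $s\eta\le d^{-1/60}$. With $q=2L$, inequality (4.4) gives $\|F_\zeta-\mathbb EF_\zeta\|_q=O(\eta)\|Z\|_q$. The case $\zeta=\tau$ shows that $\|Z\|_q\le2\,\mathbb EZ$ for large $d$. Therefore

$$\|F_\zeta-\mathbb EF_\zeta\|_q=O(\eta)\,\mathbb EZ.\tag{4.10}$$

To compute the mean, note that $|z|^2=d-2\langle x,\mu\rangle+|\mu|^2=d+O(\sqrt{dL})$ for every $x$. Hence

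$$\mathbb EF_\zeta=\mathbb E_x\prod_i\cosh(\zeta z_i)=\mathbb E_x\exp\big(\zeta^2|z|^2/2+O(d|\zeta|^4)\big)=e^{d\zeta^2/2}(1+O(\eta)).\tag{4.11}$$

In particular $\mathbb EZ=O(e^{d\tau^2/2})$.

By Hölder's inequality, every function $g$ satisfies $\mathbb E_{y\in B}|g|\le e^{D(B)/q}\|g\|_q\le e\|g\|_q$. Also $e^{\zeta(\langle\mu,y\rangle-b)}=1+O(|\zeta|)=1+O(\eta)$ on $B$. So (4.10) and (4.11) give

$$I(\theta)=e^{-\zeta\tau d}\,\mathbb E_{y\in B}\big[e^{\zeta(\langle\mu,y\rangle-b)}F_\zeta(y)\big]=e^{-d\tau^2/2}\big(e^{-d\theta^2/2}+O(\eta)\big).$$

Integrating, and using $d\tau^2/2\le32s^2$, we get for large $d$

$$\int_{-T}^TI(\theta)\,d\theta=\frac{e^{-d\tau^2/2}}{\sqrt d}\Big(\int_{-100s}^{100s}e^{-t^2/2}dt+O(s\eta)\Big)\ge\frac{2e^{-32s^2}}{\sqrt d}.$$

With (4.8) and (4.9), this proves (4.7). □

## 5. Lower bounds for growing $k$

We convert Theorem (4.1) into a bound on $\psi_r$ by exposing vertices one at a time, as in Kleitman and Winston [18]. Feige, Langberg and Schechtman [11] sampled geometric graphs whose edges are defined by an inequality on inner products. Lemma (2.1) needs an equation, which is why a local estimate is required.

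**(5.1) Proposition.** *Let $d,s,w$ be as in Theorem (4.1). If $k\ge de^{36s^2}$ and $n\le e^{s\sqrt d/3}$, there are $x_1,\dots,x_n\in\{-1,1\}^d$ among any $k+1$ of which two have inner product $w$.*

**Proof.** Let $H$ be the graph on $E_d$ that joins vectors with inner product $w$. Put $L=s\sqrt d$, $p=e^{-34s^2}/\sqrt d$ and $r=k+1$. Then $r\ge4L/p$.

Choose independent uniform vertices $y_1,\dots,y_r$. Let $X_i$ be the set of vertices adjacent to none of $y_1,\dots,y_i$, with $X_0=E_d$. If $X_i$ has density below $e^{-L}$, put $R_i=X_i$. Otherwise let $R_i$ be the set of vertices with fewer than $p|X_i|$ neighbors in $X_i$. In the second case, too, $R_i$ has density below $e^{-L}$, by Theorem (4.1). So, given $y_1,\dots,y_i$, the event $y_{i+1}\in R_i$ has probability at most $2e^{-L}$.

Suppose the sample spans no edge, so that $y_{i+1}\in X_i$ for all $i$. If $y_{i+1}\notin R_i$, then $X_i$ has density at least $e^{-L}$ and $|X_{i+1}|\le(1-p)|X_i|$. This can happen at most $L/p+1\le r/2$ times. Thus $y_{i+1}\in R_i$ for at least $r/2$ indices, and

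$$\psi_r(H)\le2^r(2e^{-L})^{r/2}\le e^{-Lr/3}.$$

Now apply Lemma (2.2). □

**Proof of the lower bound in Theorem (1.2).** Let $d'$ be the largest multiple of 4 not exceeding $e^{-36}d$, and put $s=\frac16\sqrt{\log(k/d')}$. For large $d$ we have $1\le s\le d^{1/16}\le(d')^{1/15}$. Proposition (5.1), in dimension $d'$ and with $w=0$, gives

$$m(d,k)\ge\Big\lfloor\exp\Big(\tfrac1{18}\sqrt{d'\log(k/d')}\Big)\Big\rfloor.\qquad\square$$

**Proof of the lower bound in Theorem (1.3).** Put $\ell=\log n$ and $s=\frac16\sqrt{\log(k/(10\ell^2))}$. For large $n$ we have $1\le s\le\ell^{1/10}$, and $s^2\ge c'_\varepsilon\log k$ for some $c'_\varepsilon>0$.

Let $d$ be the least multiple of 4 with $d\ge9\ell^2/s^2$. Then $\ell^{9/5}\le d\le10\ell^2/s^2$. It follows that $s\le d^{1/15}$, $de^{36s^2}\le k$ and $n\le e^{s\sqrt d/3}$.

Apply Proposition (5.1) with $w=-4\lfloor s\sqrt d/4\rfloor$, and join $i$ to $j$ when $\langle x_i,x_j\rangle=w$. This graph has $\alpha\le k$. The vectors $x_i/\sqrt d$ satisfy Lemma (2.1)(b) with

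$$a=\frac{|w|}d\ge\frac s{2\sqrt d}\ge\frac{s^2}{7\ell}.$$

Hence $\vartheta\ge ns^2/(14\ell)$. □

## 6. Upper bounds

Both upper bounds come from one lemma. Its proof combines the projection used by Alon and Kahale [2] with the random hyperplanes of Karger, Motwani and Sudan [16].

**(6.1) Lemma.** *Let $h,v_1,\dots,v_n$ be unit vectors with $\langle h,v_i\rangle\ge\sqrt a$ for all $i$, where $0<a\le1$. If any $k+1$ of the $v_i$ include an orthogonal pair, then $n\le(2k)^{4/a}$.*

**Proof.** Project the $v_i$ onto $h^\perp$. The projections of an orthogonal pair have length at most 1 and inner product at most $-a$. They therefore make an angle of at least $\pi/2+a$.

Partition the indices into at most $2^j$ cells by $j$ independent random hyperplanes through the origin of $h^\perp$, breaking ties arbitrarily. An orthogonal pair lies in a common cell with probability at most $(1/2-a/\pi)^j\le2^{-j}e^{-aj/2}$.

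By Turán's theorem, a cell of size $u$ contains at least $u^2/k$ ordered pairs of indices that are equal or orthogonal. The squares of the cell sizes sum to at least $n^22^{-j}$. Taking expectations,

$$n^22^{-j}/k\le n+n^22^{-j}e^{-aj/2}.$$

For $j=\lceil(2/a)\log(2k)\rceil$ this gives $n\le2k\cdot2^j\le4k(2k)^{2/a}\le(2k)^{4/a}$. □

**Proof of the upper bound in Theorem (1.2).** Put $a=\sqrt{\log(2k)/d}$. We use only that $a\le1/2$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. The independent events $g_1\ge\sqrt{4ad}$ and $\sum_{i\ge2}g_i^2\le2d$ hold together with probability at least $c_2e^{-4ad}$, for an absolute $c_2>0$. They imply $g_1^2/|g|^2\ge2a/(2a+1)\ge a$.

So a random unit vector $h$ satisfies $\langle h,v\rangle\ge\sqrt a$ with probability at least $c_2e^{-4ad}$, for each fixed unit vector $v$. Normalize an extremal family, and choose $h$ so that at least this fraction of its members satisfy the inequality. Lemma (6.1) gives

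$$m(d,k)\le c_2^{-1}e^{4ad}(2k)^{4/a}=c_2^{-1}\exp\big(8\sqrt{d\log(2k)}\big).\qquad\square$$

**Proof of the upper bound in Theorem (1.3).** Let $\alpha(G)\le k$, write $\vartheta(G)=2an$, and take optimal vectors in (1.5). At least $an$ of them have $\langle h,v_i\rangle^2\ge a$. After changing signs, Lemma (6.1) gives $an\le(2k)^{4/a}$. Hence either $a<n^{-1/2}$ or $a\le8\log(2k)/\log n$. The bound follows in both cases. □

## 7. The relaxations of Lovász and Schrijver

Lovász and Schrijver [22] defined a sequence of relaxations of the stable set polytope, each tractable when its index is fixed. Let $P_0(G)$ be the set of $x\in[0,1]^n$ with $x_i+x_j\le1$ on all edges. For $t\ge1$, a vector $x$ belongs to $P_t(G)$ if there is a symmetric matrix $Y$ with diagonal $x$ such that $Y-xx^{\mathsf T}$ is positive semidefinite and

$$Ye_i\in x_iP_{t-1}(G),\qquad x-Ye_i\in(1-x_i)P_{t-1}(G)\qquad\text{for all }i.$$

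They showed that $P_k(G)$ is the stable set polytope when $\alpha(G)\le k$. On our graphs the first $o(\sqrt{k/\log k})$ relaxations are still very weak. The argument resembles that of Feige and Krauthgamer [10] for random graphs.

**(7.1) Theorem.** *For all large $k$, all $t\ge1$ and all $n\ge2$, there is a graph $G$ with $n$ vertices and $\alpha(G)\le k$ such that*

$$\max\Big\{\sum_ix_i\ \Big|\ x\in P_t(G)\Big\}\ge\tfrac12(k+1)^{-17t}\,n^{1-Ct\sqrt{(\log k)/k}}.$$

**Proof.** Let $G$ be the orthogonality graph of Section 3, given by unit vectors $v_i\in\mathbb R^d$, where $d\ge2$ is bounded by (3.4). Put $\varepsilon_t=1/(2d^t)$. We show by induction on $t$ that $x\in P_t(G)$ whenever $x$ equals 1 on a stable set $S$, equals 0 on the neighbors of $S$, and lies in $[0,\varepsilon_t]$ elsewhere. The theorem is the case $S=\emptyset$ and $x_i=\varepsilon_t$ for all $i$.

The case $t=0$ is clear. For $t\ge1$ set $Y_{ii}=x_i$. For $i\ne j$ set $Y_{ij}=x_ix_j$ if $i$ or $j$ lies in $S$, and $Y_{ij}=d\,x_ix_j\langle v_i,v_j\rangle^2$ otherwise.

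The rows of $Y-xx^{\mathsf T}$ indexed by $S$ vanish. The remaining block is the Gram matrix of the matrices $\sqrt d\,x_i(v_iv_i^{\mathsf T}-I/d)$, plus a diagonal matrix with entries $x_i-dx_i^2\ge0$. So it is positive semidefinite.

If $x_i\in\{0,1\}$, the conditions on $Ye_i$ reduce to $x\in P_{t-1}(G)$, which holds by induction. Otherwise $S\cup\{i\}$ is stable, and $Ye_i/x_i$ has the required form for this set, with free entries at most $d\varepsilon_t=\varepsilon_{t-1}$. The vector $(x-Ye_i)/(1-x_i)$ has the required form for $S$, with free entries in $[0,2\varepsilon_t]\subseteq[0,\varepsilon_{t-1}]$. Both vectors lie in $P_{t-1}(G)$ by induction. □

## 8. Conclusions

For fixed $k$ the gap between the lower and upper bounds has been reduced from exponential to roughly quadratic, but we have not closed it. We do not know whether $m(d,k)$ grows more like $d^{\sqrt k}$ or like $d^{\Omega(k)}$, and the corresponding question for $M(n,k)$ is also open. The upper bound for $m(d,k)$ in Section 6 uses only that certain inner products are nonpositive. An improvement for small $k$ will presumably have to use that they are exactly zero.

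The upper limits on $k$ in Theorems (1.2) and (1.3) come from the restriction $s\le d^{1/15}$ in Theorem (4.1). We expect that theorem to remain true, with another constant, for $s$ up to a small multiple of $\sqrt d$. This would be a sharp counting form of the theorem of Frankl and Rödl near inner product zero, and it would extend Theorem (1.2) to exponentially large $k$.
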